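\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Mild}{\mathrm{Mild}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Price of Mild Generalization in\\ Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline Reinforcement Learning (RL) agent that tries actions near its dataset gains when its critic extrapolates correctly and may lose when it does not. For Doubly Mild Generalization (DMG), Mao et al.\ bounded this loss up to an unspecified constant, assuming a Lipschitz critic and a neighborhood radius that is small relative to the action gaps. We remove both conditions and show that the resulting bound is essentially optimal. We first determine the worst-case loss of DMG at general radii, where critic errors are amplified by the square of the horizon. We then introduce Monotone DMG, which makes this amplification linear, tolerates arbitrary extrapolation, and has an explicit guarantee against the best policy in the neighborhood when extrapolation is correct. Its two guarantees trace a straight line as the mixture coefficient varies. For long horizons and small perturbations, no learner that outputs a stationary policy can beat this line, even by a constant factor. Policies with memory do better, by a factor of at most two in that regime, and we identify their trade-off curve. In particular, we compute the exact worst-case loss that a learner must accept in order to exploit correct extrapolation fully.
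\end{abstract}

\section{Introduction}
Offline RL builds a policy from logged transitions, with no further access to the environment~\cite{levine}. Its main difficulty is that the values of unseen actions must be extrapolated, and bootstrapping feeds the resulting errors back into training~\cite{bcq}. In-sample methods never evaluate such actions~\cite{iql}, and so give up whatever these actions could offer.

Mao et al.~\cite{dmg} proposed a compromise. Their method, DMG, searches within distance $\epsilon_a$ of the data and gives the value it finds a weight $\lambda$ in the Bellman target. With oracle generalization, DMG is no worse than the in-sample optimal policy $\pi^*_\In$. With worst-case generalization, their Theorem~5 states that, for a Lipschitz critic, $K_P$-Lipschitz dynamics and sufficiently small $\epsilon_a$,
\begin{equation}\label{eq:old}
J(\hat\pi_{\mathrm{DMG}})\ \ge\ J(\pi^*)-\frac{CK_P\Rmax}{1-\gamma}\,\epsilon_a-\epsilon_{\mathcal D},
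\qquad \epsilon_{\mathcal D}:=J(\pi^*)-J(\pi^*_\In).
\end{equation}
Here $C$ is an unspecified constant. The proof needs $\epsilon_a$ to be small compared with the gaps between in-sample action values, so one near tie can void the guarantee. Moreover, the bound does not depend on $\lambda$, and it is not weighed against any quantified gain in the oracle case.

This work determines how much must be risked for a given gain. We show that the smallness condition cannot be dropped for DMG, and give its tight loss without that condition (Theorem~\ref{thm:dmg}). We then propose Monotone DMG (MDMG). Up to a term that decays geometrically with the iteration count, MDMG satisfies \eqref{eq:old} with $C=2\lambda\gamma/(1-\gamma)$, for every radius and with no Lipschitz condition on the critic (Theorem~\ref{thm:main}). Under the hypotheses of~\cite{dmg} the constant improves to $\lambda\gamma/(1-\gamma)$, whereas DMG needs $C\ge\gamma/(1-\gamma)$.

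We complement these guarantees with lower bounds that apply to every learner. Among stationary policies, the trade-off of MDMG is asymptotically optimal, including its constants (Theorem~\ref{thm:stat}). Among all policies, the optimal trade-off is a strictly better curve, attained by one coin flip at the start of the episode (Theorem~\ref{thm:all}).

\section{Preliminaries}
\paragraph{RL.}
We consider an MDP with a finite state space $\mathcal S$, actions in a normed space, transitions $P$, rewards $R\in[0,\Rmax]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. Let $H=1/(1-\gamma)$ and $\Vmax=H\Rmax$. A policy may depend on earlier states and actions, and it is \emph{stationary} if its action distribution depends only on the current state. Its value is $V^\pi$, and $J(\pi)=\E_{s\sim d_0}V^\pi(s)$. We write
\[
\B V(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}V(s'),\qquad \B_\pi V(s)=\E_{a\sim\pi(\cdot|s)}\B V(s,a).
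\]

\paragraph{Offline RL.}
Each state has a finite nonempty set $D(s)$ of in-sample actions and a compact set $G(s)\supseteq D(s)$ of mildly generalized actions. These are the supports of $\hat\beta$ and $\tilde\beta$ in~\cite{dmg}. Every $a\in G(s)$ has an \emph{anchor} $\bar a\in D(s)$ with $\|a-\bar a\|\le\epsilon_a$. Define
\[
\T_\In V(s)=\max_{a\in D(s)}\B V(s,a),\quad \T_\Mild V(s)=\max_{a\in G(s)}\B V(s,a),\quad \T_\lambda=\lambda\T_\Mild+(1-\lambda)\T_\In .
\]
These monotone $\gamma$-contractions have fixed points $V_\In\le V_\lambda\le V_\Mild$ in $[0,\Vmax]^{\mathcal S}$. The functions $V_\In$ and $V_\Mild$ are the optimal values of policies confined to $D$ and to $G$. Let $Q_\In=\B V_\In$. As in the analysis of~\cite{dmg}, backups are exact on the data and may be wrong elsewhere.

\begin{definition}[Critic]
Given a query $V:\mathcal S\to\mathbb R$, a critic returns a function $\hat Q$, continuous in the action, with $\hat Q(s,a)=\B V(s,a)$ for $a\in D(s)$. Its other values may be chosen adversarially and may depend on earlier queries. It is an \emph{oracle} if $\hat Q(s,a)=\B V(s,a)$ for all $a\in G(s)$.
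\end{definition}

\begin{assumption}[Lipschitz $P$ and $R$]\label{ass:P}
For all $s,a,a'$, we have $|R(s,a)-R(s,a')|\le K_R\|a-a'\|$ and $\TV(P(\cdot|s,a),P(\cdot|s,a'))\le K_P\|a-a'\|$.
\end{assumption}

\begin{assumption}[Lipschitz $Q$, optional]\label{ass:Q}
Every function returned by the critic is $K_Q$-Lipschitz in the action. The value $K_Q=\infty$, which imposes nothing, is allowed.
\end{assumption}

The proof of \eqref{eq:old} treats the reward as a function of the state, which is the case $K_R=0$. The Lipschitz condition on $P$ in~\cite{dmg} is entrywise. It follows from ours with the same constant, and it implies ours with the constant multiplied by $\lfloor|\mathcal S|/2\rfloor$. Throughout, we set
\[
\begin{gathered}
r=K_R\epsilon_a,\qquad p=K_P\epsilon_a,\qquad L=K_R+\gamma K_P\Vmax,\\
\ell=L\epsilon_a,\qquad \delta=\min\{K_Q,L\}\,\epsilon_a,\qquad H_p=\frac1{1-\gamma+2\gamma p}.
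\end{gathered}
\]
Thus $\ell$ bounds the true effect of leaving an anchor for one step, and $\delta\le\ell$ bounds the credible one-step gain. Our lower bounds involve $H_p$, which satisfies $H/(1+2\ell/\Rmax)\le H_p\le H$. Hence $H_p/H\to1$ as $\epsilon_a\to0$, and $H_p\ge H/3$ whenever $\ell H\le\Vmax$. The following condition is needed only for lower bounds and exactness statements.

\begin{assumption}[Parameter range]\label{ass:range}
$\gamma,\epsilon_a,K_P,K_Q>0$, $p\le1/2$ and $r\le\Rmax/2$.
\end{assumption}

\section{Monotone Mild Generalization for Offline RL}
Section~\ref{sec:dmg} examines DMG beyond small radii. Section~\ref{sec:alg} introduces MDMG, and Section~\ref{sec:main} states its guarantees. Sections~\ref{sec:stat} and~\ref{sec:all} show how far any learner can improve on them. Appendix~\ref{app} contains the proofs.

\subsection{Worst-case Issues in DMG}\label{sec:dmg}
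DMG starts from an arbitrary $Q^0$ and obtains $Q^{k+1}$ by querying the critic at
\[
V^k(s)=\lambda\max_{a\in G(s)}Q^k(s,a)+(1-\lambda)\max_{a\in D(s)}Q^k(s,a).
\]
Its policy $\hat\pi_k$ is greedy for $Q^k$ over $G$.

\begin{theorem}[Tight performance of DMG]\label{thm:dmg}
Let Assumption~\ref{ass:P} hold, let all $Q^k$ be $K_Q$-Lipschitz with $K_Q<\infty$, and put $\delta_Q=K_Q\epsilon_a$. Let $E_0$ be the maximum of $|Q^0-Q_\In|$ over in-sample pairs. For every $\epsilon_a$, $k$ and $s$,
\begin{equation}\label{eq:dmg}
V_\In(s)-V^{\hat\pi_k}(s)\le\big(\ell+\delta_Q+\lambda\gamma\delta_QH+2\gamma^kE_0\big)H .
\end{equation}
Under Assumption~\ref{ass:range}, for every $\sigma>0$, each of the following occurs at some state of some instance.
\begin{enumerate}
\item[(a)] Provided $\delta_Q(1+\lambda\gamma H)\le\gamma\Rmax/2$, the loss $V_\In-V^{\hat\pi_k}$ is at least
$\big(\ell+\delta_Q+\lambda\gamma(1-2p)\delta_QH\big)H_p-\sigma$ for all even $k$.
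\item[(b)] Every in-sample action is optimal among in-sample actions, yet the loss is $\ell H_p$ for all $k$.
\item[(c)] The critic is an oracle, yet $V_\Mild-V^{\hat\pi_k}\ge\gamma(1-\lambda)\delta H_p-\sigma$ for all $k$.
\end{enumerate}
\end{theorem}

By (a), the limit of \eqref{eq:dmg} is tight to first order in $\epsilon_a$. It grows with $K_Q$, so \eqref{eq:old} cannot hold for DMG at general radii. By (b), a constant in \eqref{eq:old} that is valid for all MDPs must satisfy $C\ge\gamma H$, however small $\lambda$ is. By (a) and (c), tuning $\lambda$ does not resolve the problem: to secure a fixed fraction of the possible gain $\delta H$ at long horizons, DMG must risk a loss of order $\delta_QH^2$.

\subsection{Monotone DMG}\label{sec:alg}
Theorem~\ref{thm:dmg} points to three changes. First, we cap extrapolated values at what Assumption~\ref{ass:P} permits. Second, we use $\lambda$ when acting as well as in the target. Third, we replace the value and the action at a state only when the value increases. The last rule is the monotonicity technique of Sidford et al.~\cite{sidford}. It prevents the critic from raising the value of a state through one action and later passing that value on to another.

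\begin{algorithm}[h]
\caption{MDMG}
\begin{algorithmic}[1]
\STATE Set $V_0=0$ and let $\pi_0$ be any deterministic in-sample policy.
\FOR{$k=1,2,\dots$}
\STATE Query the critic at $V_{k-1}$ to obtain $\hat Q_k$.
\STATE $Q_k(s,a)=\min\big\{\hat Q_k(s,a),\ \Vmax,\ \min_{a'\in D(s)}[\hat Q_k(s,a')+L\|a-a'\|]\big\}$.
\FOR{each state $s$}
\STATE Choose $\tilde a\in\argmax_{G(s)}Q_k(s,\cdot)$ and $\hat a\in\argmax_{D(s)}Q_k(s,\cdot)$.
\STATE $Y_k(s)=\lambda Q_k(s,\tilde a)+(1-\lambda)Q_k(s,\hat a)$.
\IF{$Y_k(s)>V_{k-1}(s)$}
\STATE $V_k(s)=Y_k(s)$; $\pi_k(\cdot|s)$ plays $\tilde a$ with probability $\lambda$ and $\hat a$ otherwise.
\ELSE
\STATE $V_k(s)=V_{k-1}(s)$; $\pi_k(\cdot|s)=\pi_{k-1}(\cdot|s)$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output is stationary, and each iteration makes one query, as in DMG. If $L$ is unknown, the last cap in line~4 can be omitted. Theorem~\ref{thm:main} and Corollary~\ref{cor:gap} then hold with $\delta=K_Q\epsilon_a$.

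\subsection{Oracle and Worst-case Generalization}\label{sec:main}
\begin{theorem}[Performance of MDMG]\label{thm:main}
Under Assumptions~\ref{ass:P} and~\ref{ass:Q}, the following hold at every state, for all $\epsilon_a>0$, $\lambda\in[0,1]$ and $k\ge1$.
\begin{enumerate}
\item[(a)] For every critic, $V^{\pi_k}\ge V_\In-\lambda(\delta+\ell)H-\gamma^k\Vmax$.
\item[(b)] For an oracle critic, $V^{\pi_k}\ge\max\{V_\In,\ V_\Mild-(1-\lambda)\delta H\}-\gamma^k\Vmax$.
\item[(c)] If $|\hat Q_j-\B V_{j-1}|\le e$ on $G$ for all $j\le k$, then $V^{\pi_k}\ge V_\lambda-2\lambda eH-\gamma^k\Vmax$.
\end{enumerate}
\end{theorem}

Taking $K_Q=\infty$ in (a) and averaging over $d_0$ gives our replacement for \eqref{eq:old}:
\begin{equation}\label{eq:new}
J(\pi_k)\ \ge\ J(\pi^*)-2\lambda\left(\frac{K_R}{1-\gamma}+\frac{\gamma K_P\Rmax}{(1-\gamma)^2}\right)\epsilon_a-\epsilon_{\mathcal D}-\gamma^k\Vmax .
\end{equation}
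The term $\lambda\gamma\delta_QH^2$ of \eqref{eq:dmg} is gone. Nothing essential is paid for this in the oracle case, since the regret in (b) matches the lower bound for DMG in Theorem~\ref{thm:dmg}(c) up to the factor $\gamma H_p/H$.

The smallness condition in the proof of \eqref{eq:old} asks that action gaps exceed $K_Q\epsilon_a(1+\lambda\gamma H)$. Under this condition MDMG does better still.

\begin{corollary}[Large action gaps]\label{cor:gap}
Suppose that $V_\In(s)-Q_\In(s,a)$ is either zero or at least $\Delta$ at every in-sample pair. If $\Delta>\delta(1+\lambda\gamma H)+\gamma^k\Vmax$, then $V^{\pi_k}\ge V_\In-\lambda\ell H$.
\end{corollary}

\subsection{Optimality among Stationary Policies}\label{sec:stat}
A \emph{learner} knows all the constants, the sets $D$ and $G$, and $R$ and $P$ on in-sample pairs. It makes finitely many adaptive queries in $[0,\Vmax]^{\mathcal S}$ and outputs a policy $\pi$. Its computation is unrestricted.

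\begin{definition}[Achievable pair]
A pair $(\eta,\rho)\in[0,\infty)^2$ is achievable if, for every $\sigma>0$, some learner guarantees on all instances satisfying Assumptions~\ref{ass:P} and~\ref{ass:Q}, and at all states, that
\[
V^\pi\ge V_\In-\rho-\sigma\ \text{ for every critic},\qquad V^\pi\ge V_\Mild-\eta-\sigma\ \text{ for an oracle critic}.
\]
\end{definition}

We call $\eta$ the oracle regret and $\rho$ the worst-case loss. By Theorem~\ref{thm:main}, stationary policies achieve every pair on the line $\eta/\delta+\rho/(\delta+\ell)=H$.

\begin{theorem}[Stationary lower bound]\label{thm:stat}
Let Assumption~\ref{ass:range} hold, and let $N$ be an integer with $\max\{8,\delta H_p/\Rmax\}\le N\le H/8$. If $(\eta,\rho)$ is achievable with stationary policies, then
\[
\frac\eta\delta+\frac\rho{\delta+\ell}\ \ge\ (1-\xi)H_p,\qquad \xi=\frac{5N}H+9\sqrt{\frac{\ln N}N}.
\]
\end{theorem}

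If $H\to\infty$ and $\ell/\Rmax\to0$, the choice $N=\lceil\max\{H^{2/3},\delta H/\Rmax\}\rceil$ makes the right side $(1-o(1))H$. In this regime, varying $\lambda$ in MDMG sweeps out the entire optimal trade-off.

The hard instance is a corridor with a safe exit on the left and a doubtful exit on the right. A learner would like to hedge between the exits. A stationary policy that does so from many starting points must wander, and every step has a cost. It is therefore forced to behave almost like a threshold rule, and the states on the two sides of the threshold incur the two losses.

\subsection{Optimality among All Policies}\label{sec:all}
A policy with memory can hedge without wandering. Let $\eta^*(\rho)$ be the least oracle regret achievable with worst-case loss $\rho$. For $h>0$, define
\[
F_h(\rho)=\max_{0\le x\le\delta}(\delta-x)\Big(h-\frac\rho{\ell+x}\Big)=
\begin{cases}
\delta\,(h-\rho/\ell), & \rho\le\frac{\ell^2h}{\delta+\ell},\\[2pt]
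\big(\sqrt{(\delta+\ell)h}-\sqrt\rho\,\big)^2, & \frac{\ell^2h}{\delta+\ell}\le\rho\le(\delta+\ell)h,\\[2pt]
0, & \rho\ge(\delta+\ell)h .
\end{cases}
\]
The closed form follows because the objective is concave in $x$, with stationary point $\ell+x=\sqrt{(\delta+\ell)\rho/h}$.

\begin{theorem}[Optimal trade-off]\label{thm:all}
Under Assumption~\ref{ass:range}, for every $\rho\ge0$,
\[
F_{H_p}(\rho)\le\eta^*(\rho)\le F_H(\rho).
\]
If $K_Q\ge L$, including $K_Q=\infty$, then for $\ell H_p/2\le\rho\le2\ell H_p$ the lower bound is attained:
\[
\sqrt{\eta^*(\rho)}+\sqrt\rho=\sqrt{2\ell H_p}.
\]
The lower bound holds even for a single known initial state. The upper bounds are attained by following either $\pi^*_\In$ or the output of MDMG with $\lambda=1$, according to one initial coin flip.
\end{theorem}

With an unrestricted critic, the least worst-case loss compatible with zero oracle regret is therefore exactly
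\[
2\ell H_p=\frac{2\epsilon_a\big(K_R+\gamma K_P\Rmax/(1-\gamma)\big)}{1-\gamma+2\gamma K_P\epsilon_a}.
\]
Taking $x=0$ in $F_{H_p}$ and using $\delta\le\ell$ shows that every achievable pair has $\eta/\delta+\rho/(\delta+\ell)\ge H_p/2$. So, at every discount factor, MDMG is within a factor $2H/H_p$ of all learners. The advantage of memory is real. For $\delta=\ell$ and $\eta=\ell H/2$, stationary policies need $\rho\sim\ell H$ in the regime of Section~\ref{sec:stat}, while $\rho=\ell H/2$ suffices with a coin flip.

\section{Discussions and Related Work}
\paragraph{Guarantees for generalization near the data.}
Table~\ref{tab} compares our bounds with those of~\cite{dmg}. Ran et al.~\cite{prdc} analyze a nearest-neighbor constraint under Lipschitz assumptions. Mao et al.~\cite{anq} bound extrapolation and occupancy shift under a neighborhood constraint. The closest subsequent analysis is that of Yang et al.~\cite{csdg}. They bound the deviation of a blended operator from its in-sample counterpart, identify its fixed point with the value of a mixture policy, and prove non-degradation under a condition on averaged advantages. Our use of the mixture policy rests on the same identification. Our guarantees need no such condition, allow the critic to err differently at every iteration, and come with lower bounds.

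\begin{table}[h]
\centering\small
\caption{Guarantees in the limit of many iterations.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Small radius & Lipschitz $Q$ & Worst-case loss & Oracle regret\\
\midrule
DMG~\cite{dmg} & needed & needed & $CK_P\Rmax H\epsilon_a$ & at most that of $\pi^*_\In$\\
DMG (Theorem~\ref{thm:dmg}) & no & needed & $(\ell+\delta_Q)H+\lambda\gamma\delta_QH^2$ & can reach $\gamma(1-\lambda)\delta H_p$\\
MDMG (Theorem~\ref{thm:main}) & no & no & $\lambda(\delta+\ell)H$ & $(1-\lambda)\delta H$\\
Coin flip (Theorem~\ref{thm:all}) & no & no & $\rho$ & $F_H(\rho)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Connection to approximate and robust dynamic programming.}
Quadratic error amplification is classical for approximate value iteration~\cite{ndp}, and Theorem~\ref{thm:dmg}(a) adapts the idea behind tightness examples such as that of Scherrer and Lesner~\cite{scherrer}. The monotone update is from~\cite{sidford}, and the cap in line~4 is a McShane extension~\cite{mcshane}. The exact part of Theorem~\ref{thm:all} uses robust policy evaluation~\cite{iyengar} and an overlap argument like that in the tight simulation lemma of Lobel and Parr~\cite{lobel}. Stationary policies are known to be suboptimal in some non-rectangular robust MDPs~\cite{wiesemann,grand}. Theorem~\ref{thm:stat} determines their asymptotic cost in the present problem.

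\paragraph{Connection to algorithms with predictions.}
Oracle regret and worst-case loss are additive forms of consistency and robustness~\cite{purohit}. Golowich and Moitra~\cite{golowich} and Li et al.~\cite{li} study such trade-offs for MDPs with untrusted advice, and the latter obtain a linear trade-off up to constants for black-box advice. Those learners interact with the environment. Ours cannot test its critic. To our knowledge, the two trade-offs in Theorems~\ref{thm:stat} and~\ref{thm:all} are new.

\section{Conclusion and Limitations}
We have extended the worst-case guarantee for mild generalization to every radius and to arbitrary critics, and matched it with lower bounds. The mixture coefficient of DMG gives the asymptotically optimal stationary trade-off once it is combined with capped, monotone updates and used in the policy.

Like the analysis in~\cite{dmg}, ours assumes exact in-sample backups and data at every state. Dispensing with a Lipschitz critic requires knowledge of $L$. MDMG stores actions state by state, and we have not tested a neural implementation. Theorem~\ref{thm:stat} concerns guarantees at all initial states and is informative only for long horizons. Outside the exact range of Theorem~\ref{thm:all}, the gap between $H_p$ and $H$ remains.

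\begin{thebibliography}{99}\small
\bibitem{dmg} Y.~Mao, Q.~Wang, Y.~Qu, Y.~Jiang, X.~Ji. Doubly mild generalization for offline reinforcement learning. NeurIPS, 2024. arXiv:2411.07934.
\bibitem{levine} S.~Levine, A.~Kumar, G.~Tucker, J.~Fu. Offline reinforcement learning: Tutorial, review, and perspectives on open problems. arXiv:2005.01643, 2020.
\bibitem{bcq} S.~Fujimoto, D.~Meger, D.~Precup. Off-policy deep reinforcement learning without exploration. ICML, 2019.
\bibitem{iql} I.~Kostrikov, A.~Nair, S.~Levine. Offline reinforcement learning with implicit Q-learning. ICLR, 2022.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
\bibitem{prdc} Y.~Ran et al. Policy regularization with dataset constraint for offline reinforcement learning. ICML, 2023.
\bibitem{anq} Y.~Mao, Y.~Qu, Q.~Wang, X.~Ji. Adaptive neighborhood-constrained Q learning for offline reinforcement learning. NeurIPS, 2025. arXiv:2511.02567.
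\bibitem{csdg} Y.~Yang, Z.~Chen, M.~Lv, H.~Li, Z.~Ruan, L.~Yang. Convex-hull-neighborhood smooth dual generalization: Controlling local correction propagation in offline RL. arXiv:2608.03108, 2026.
\bibitem{ndp} D.~Bertsekas, J.~Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{scherrer} B.~Scherrer, B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 1934.
\bibitem{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 2005.
\bibitem{lobel} S.~Lobel, R.~Parr. An optimal tightness bound for the simulation lemma. RLC, 2024.
\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn, B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 2013.
\bibitem{grand} J.~Grand-Cl\'ement, N.~Si, S.~Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.
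\bibitem{purohit} M.~Purohit, Z.~Svitkina, R.~Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.
\bibitem{golowich} N.~Golowich, A.~Moitra. Can Q-learning be improved with advice? COLT, 2022.
\bibitem{li} T.~Li, Y.~Lin, S.~Ren, A.~Wierman. Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions. NeurIPS, 2023.
\bibitem{kakade} S.~Kakade, J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We begin with two standard facts and a construction shared by all lower bounds. The theorems are then proved in order.

\subsection{Basic Lemmas and the Probe Construction}\label{app:probe}
\begin{lemma}\label{lem:lip}
If $0\le V\le\Vmax$, then $\B V(s,\cdot)$ is $L$-Lipschitz and takes values in $[0,\Vmax]$.
\end{lemma}
\begin{proof}
Use $|\E_\mu V-\E_\nu V|\le\TV(\mu,\nu)\Vmax$ and $\Rmax+\gamma\Vmax=\Vmax$.
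\end{proof}

\begin{lemma}[Performance difference; cf.~\cite{kakade}]\label{lem:pd}
For every policy $\pi$ and every function $V$,
\[
V^\pi(s)-V(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\big(\B V(s_t,a_t)-V(s_t)\big)\,\Big|\,s_0=s\Big].
\]
In particular, if $\pi$ is stationary and $V\le\B_\pi V+c$, then $V^\pi\ge V-cH$.
\end{lemma}
\begin{proof}
The $t$-th term has the same expectation as $\gamma^tR(s_t,a_t)+\gamma^{t+1}V(s_{t+1})-\gamma^tV(s_t)$. Sum over $t$.
\end{proof}

\paragraph{Conventions for the lower bounds.}
We subtract $\Rmax/2$ from every reward and $\Vmax/2$ from every value. Rewards must then lie in $[-\Rmax/2,\Rmax/2]$. Each instance has absorbing states $s_+$ and $s_-$ with values $\Vmax/2$ and $-\Vmax/2$. Put $\gamma'=\gamma(1-2p)$, so that $H_p=1/(1-\gamma')$.

The action space is $G(s)=[0,\epsilon_a]\cup[M,M+\epsilon_a]$, and $D(s)=\{0,M\}$. We call these intervals the first and second \emph{cluster}. An action has \emph{offset} $u\in[0,1]$ if it is $u\epsilon_a$ or $M+u\epsilon_a$. Unless stated otherwise, rewards and transitions do not depend on the offset, and both clusters act alike. We take $M$ large enough that all Lipschitz conditions hold between clusters. This is possible because the functions involved are bounded, $K_P,K_Q>0$, and all our rewards are independent of the action when $K_R=0$.

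\paragraph{The probe.}
A cluster at a state $s$ is a \emph{probe of slope} $\theta\in[-1,1]$ if offset $u$ earns reward $\theta ur$ and leads to
\[
s_+\ \text{with probability }p(1+\theta u),\qquad s_-\ \text{with probability }p(1-\theta u),\qquad s\ \text{with probability }1-2p .
\]
This is well defined by Assumption~\ref{ass:range} and satisfies Assumption~\ref{ass:P}. If $V(s_\pm)=\pm\Vmax/2$, the backup at offset $u$ is
\begin{equation}\label{eq:probe}
\theta u\ell+\gamma'V(s).
\end{equation}
So a stationary policy that always uses the probe, with mean offset $w$, has value $\theta w\ell H_p$. Since $r\le\Rmax/2$, we have $\ell\le(1-\gamma')\Vmax/2$. Together with $\ell H_p=\ell+\gamma'\ell H_p$, this gives
\begin{equation}\label{eq:range}
\ell H_p\le\Vmax/2,\qquad \ell H_p\le r+\gamma\Vmax/2 .
\end{equation}

\paragraph{Two indistinguishable instances.}
Given an MDP with a probe, let $\mathcal M_+$ have slope $\delta/\ell$ and let $\mathcal M_-$ have slope $-1$. They agree on all in-sample pairs, so they have the same $V_\In$. In both, let the critic return the exact backup of $\mathcal M_+$. For admissible queries, this backup has Lipschitz constant at most $(\delta/\ell)L\le K_Q$ on the probe. The critic is therefore valid in both instances and is an oracle in $\mathcal M_+$. A learner sees the same information in both and outputs the same policy. We write $V^\pi_\pm$ for its values.

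Our lower bounds are continuous in $(\eta,\rho)$, so we prove them for pairs that are met with $\sigma=0$.

\subsection{Proof of Theorem~\ref{thm:dmg}}
\begin{proof}[Upper bound]
The Lipschitz condition gives $\max_DQ^k\le V^k\le\max_DQ^k+\lambda\delta_Q$. On in-sample pairs,
\begin{equation}\label{eq:rec}
Q^{k+1}(s,a)-Q_\In(s,a)=\gamma\,\E_{s'\sim P(\cdot|s,a)}\big[V^k(s')-V_\In(s')\big].
\end{equation}
Since $1+\gamma H=H$, induction gives, as in~\cite[Theorem 4]{dmg},
\[
-\gamma^kE_0\le Q^k-Q_\In\le\gamma^kE_0+\lambda\gamma\delta_QH\quad\text{on in-sample pairs}.
\]
Let $a=\hat\pi_k(s)$. Then $Q^k(s,\bar a)\ge Q^k(s,a)-\delta_Q\ge Q^k(s,\pi^*_\In(s))-\delta_Q$, and hence
\[
Q_\In(s,\bar a)\ge V_\In(s)-\delta_Q-\lambda\gamma\delta_QH-2\gamma^kE_0 .
\]
By Lemma~\ref{lem:lip}, $\B V_\In(s,a)\ge Q_\In(s,\bar a)-\ell$. Lemma~\ref{lem:pd} now gives \eqref{eq:dmg}.
\end{proof}

\begin{proof}[Part (a)]
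Let $E=\lambda\delta_QH$, so that $\gamma E+\lambda\delta_Q=E$. Fix $0<\tau<\delta_Q$ with $\tau H_p\le\sigma$, and put $g=\delta_Q+\gamma'E-\tau$ and $v=gH_p$.

The states are $s,y,y',s_+,s_-$. The states $y$ and $y'$ lead to each other with reward $v/(\gamma H)$, which lies in $[0,\Rmax/2]$ by hypothesis. At $s$, the first cluster is a probe of slope $-1$, and the second earns zero and leads to $y$. Thus
\[
V_\In(s)=Q_\In(s,M)=v,\qquad Q_\In(s,0)=\gamma'v=v-g .
\]
The table below specifies $Q^k-Q_\In$ at in-sample actions. In a starred cluster the critic adds $u\delta_Q$ at offset $u$. In all other clusters it adds nothing. Values at $s_\pm$ are exact, and $Q^0$ is given by the first row.
\[
\begin{array}{c|cccc|ccc}
 &\multicolumn{4}{c|}{Q^k-Q_\In}&\multicolumn{3}{c}{V^k-V_\In}\\
 & y & y' & (s,0) & (s,M) & y & y' & s\\\hline
k\text{ even} & \gamma E^{\,\star} & 0 & \gamma'E^{\,\star} & 0 & E & 0 & \lambda\tau\\
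k\text{ odd} & 0 & \gamma E^{\,\star} & \gamma'\lambda\tau & \gamma E^{\,\star} & 0 & E & E
\end{array}
\]
We check that the right half of each row follows from its left half. This is immediate at $y$ and $y'$. For even $k$, we have $Q^k(s,0)=v-\delta_Q+\tau<v=Q^k(s,M)$, and the maximum over $G(s)$ is $v+\tau$. For odd $k$, the second cluster attains both maxima because $\gamma'\lambda\tau\le\gamma E$.

By \eqref{eq:rec}, the right half of each row produces the left half of the other. So the table describes a run of DMG. For even $k$, the greedy action at $s$ is the probe at offset $1$, whose true value is $-\ell H_p$. The loss is $(g+\ell)H_p$, as claimed.
\end{proof}

\begin{proof}[Part (b)]
Use one state whose clusters are probes of slope $-1$, together with $s_\pm$. In $Q^0$ and in every answer, let offset $u$ receive the in-sample value plus $u\delta_Q$. DMG always chooses $u=1$ and loses $\ell H_p$.
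\end{proof}

\begin{proof}[Part (c)]
We may assume $\lambda<1$ and $\sigma<(1-\lambda)\delta H_p$. Let $s$ be a state whose clusters are probes of slope $\delta/\ell$. By \eqref{eq:probe}, $V_\lambda(s)=\lambda\delta H_p$ and $V_\Mild(s)=\delta H_p$. Add an absorbing state $y$ of value $\lambda\delta H_p+\sigma$, which is admissible by \eqref{eq:range}. Add a state of reward zero whose two clusters lead to $s$ and to $y$. With an oracle critic and $Q^0=\B V_\lambda$, all iterates equal $Q^0$. At the last state DMG chooses $y$ and has regret $\gamma((1-\lambda)\delta H_p-\sigma)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}}
By construction, $0\le V_{k-1}\le V_k\le\Vmax$ and $V_k\ge Y_k$. By Lemma~\ref{lem:lip}, both caps in line~4 are at least $\B V_{k-1}(s,a)$. Capping therefore changes neither in-sample values nor oracle values, and it never increases an absolute error. For $a\in G(s)$, the cap and Assumption~\ref{ass:Q} give
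\begin{equation}\label{eq:cap}
Q_k(s,a)\le Q_k(s,\bar a)+\delta=\B V_{k-1}(s,\bar a)+\delta\le\B V_{k-1}(s,a)+\delta+\ell .
\end{equation}
In particular, for every critic,
\begin{equation}\label{eq:sand}
\T_\In V_{k-1}\le Y_k\le\T_\In V_{k-1}+\lambda\delta .
\end{equation}
The upper inequality and induction give
\begin{equation}\label{eq:over}
V_k\le V_\In+\lambda\delta H .
\end{equation}

\begin{lemma}\label{lem:cert}
If $c\ge0$ and $Q_j\le\B V_{j-1}+c$ on $G$ for all $j\le k$, then $V^{\pi_k}\ge V_k-\lambda cH$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pd}, it suffices to show that $V_k\le\B_{\pi_k}V_k+\lambda c$. If $s$ has never been updated, then $V_k(s)=0\le\B_{\pi_k}V_k(s)$. Otherwise, let $j$ be its last update, with actions $\tilde a$ and $\hat a$. The value at $\hat a$ is exact and $V_{j-1}\le V_k$, so
\[
V_k(s)=\lambda Q_j(s,\tilde a)+(1-\lambda)Q_j(s,\hat a)\le\B_{\pi_k}V_{j-1}(s)+\lambda c\le\B_{\pi_k}V_k(s)+\lambda c.\qedhere
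\]
\end{proof}

\begin{lemma}\label{lem:prog}
Let $\T\in\{\T_\In,\T_\Mild,\T_\lambda\}$ have fixed point $\bar V$. If $c\ge0$ and $Y_j\ge\T V_{j-1}-c$ for all $j\le k$, then $V_k\ge\bar V-cH-\gamma^k\Vmax$.
\end{lemma}
\begin{proof}
Let $m_j=\max_s(\bar V-V_j)(s)$. The operator $\T$ is monotone, and adding a constant $b$ to its argument adds $\gamma b$ to its value. Hence $m_j\le\gamma m_{j-1}+c$. Finally, $m_0\le\Vmax$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sand} and Lemma~\ref{lem:prog}, every critic yields
\begin{equation}\label{eq:low}
V_k\ge V_\In-\gamma^k\Vmax .
\end{equation}
For (a), combine this with Lemma~\ref{lem:cert}, taking $c=\delta+\ell$ by \eqref{eq:cap}.

For (b), Lemma~\ref{lem:cert} with $c=0$ gives $V^{\pi_k}\ge V_k$. By \eqref{eq:cap}, $\max_DQ_j\ge\max_GQ_j-\delta$, so $Y_j\ge\T_\Mild V_{j-1}-(1-\lambda)\delta$. Apply Lemma~\ref{lem:prog} and \eqref{eq:low}.

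For (c), we have $Y_j\ge\T_\lambda V_{j-1}-\lambda e$. Apply Lemma~\ref{lem:prog}, and then Lemma~\ref{lem:cert} with $c=e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Fix $s$. If it has never been updated, then \eqref{eq:low} gives $V_\In(s)\le\gamma^k\Vmax<\Delta$. Since $Q_\In\ge0$, the action $\pi_0(s)$ has gap zero.

Otherwise, let $j$ be the last update, and let $b$ be either $\hat a$ or the anchor of $\tilde a$. By \eqref{eq:cap} and the choice of $\hat a$, we have $Q_j(s,b)\ge Q_j(s,\tilde a)-\delta\ge V_k(s)-\delta$. By \eqref{eq:over}, $Q_j(s,b)\le Q_\In(s,b)+\lambda\gamma\delta H$. With \eqref{eq:low}, the gap of $b$ is at most $\delta+\lambda\gamma\delta H+\gamma^k\Vmax<\Delta$, so it is zero.

Lemma~\ref{lem:lip} now gives $\B_{\pi_k}V_\In\ge V_\In-\lambda\ell$, and Lemma~\ref{lem:pd} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}
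The key lemma says that a quickly absorbed walk has few undecided starting points.

\begin{lemma}\label{lem:walk}
Consider a Markov chain on $\{0,\dots,N\}$ that moves by $\pm1$ and is absorbed at $0$ and $N$. Suppose its expected absorption time is at most $\bar T$ from every state. Let $\phi_i$ be the probability of absorption at $N$ from $i$. Then $\phi$ is nondecreasing, and for $0<\kappa<1/2$, at most $1+\sqrt{8\bar T\ln(1/\kappa)}$ indices satisfy $\kappa\le\phi_i\le1-\kappa$.
\end{lemma}
\begin{proof}
To reach $N$ from $i-1$ the chain must visit $i$, so $\phi$ is nondecreasing. The indices in question thus form an interval $I$ of interior states. Let $n=|I|$, and assume $n\ge2$.

Suppose $i-1,i\in I$. By the strong Markov property, the chain reaches $i-1$ from $i$ with probability $(1-\phi_i)/(1-\phi_{i-1})$. It reaches $i$ from $i-1$ with probability $\phi_{i-1}/\phi_i$. So it returns to $i$ with probability at least $e^{-d_i}$, where
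\[
d_i=\ln\frac{\phi_i}{1-\phi_i}-\ln\frac{\phi_{i-1}}{1-\phi_{i-1}} .
\]
Finite absorption time forces $d_i>0$. Starting from $i$, the expected number of visits to $i$ is at least $1/(1-e^{-d_i})\ge1/d_i$. The $n-1$ numbers $d_i$ sum to at most $2\ln(1/\kappa)$.

Let $c$ be the first index with $\phi_c\ge1/2$. From $c$, each interior state $i\ge c$ is visited with probability at least $1/2$. From $c-1$, the same is true of each interior state $i\le c-1$. Adding the expected absorption times from these two states and using Cauchy--Schwarz,
\[
2\bar T\ge\frac12\sum_i\frac1{d_i}\ge\frac{(n-1)^2}{4\ln(1/\kappa)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
The claim is trivial if $\eta>\delta H_p$. Otherwise write $\eta=(1-\lambda)\delta H_p$ with $\lambda\in[0,1]$. It suffices to prove $\rho\ge(\lambda-\xi)(\delta+\ell)H_p$. Put $m=\delta H_p/2$ and $\alpha=N/H\le1/8$, and note that $\gamma^t\ge1-\alpha$ for $t\le N$.

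\emph{Step 1: the corridor.}
The states are $0,\dots,N$ and $s_\pm$. State $0$ is absorbing with value $m$. Both clusters at $N$ are probes. At each interior state, the first cluster moves left and the second moves right, with the same reward $m(1-\gamma)-m/N$. These rewards are admissible because $m(1-\gamma)\le m/N\le\Rmax/2$. Form $\mathcal M_\pm$ as in Appendix~\ref{app:probe}, and let $\pi$ be the learner's stationary policy.

Let $w$ be the mean offset of $\pi$ at $N$, and let $\tau$ be the time at which it first reaches $\{0,N\}$. Define
\[
T_i=\E_i\sum_{t<\tau}\gamma^t,\qquad \phi_i=\Pr\nolimits_i(\tau<\infty,\ s_\tau=N),\qquad \psi_i=\E_i\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ s_\tau=N\}\big].
\]
These quantities are the same in both instances. Summing the rewards up to time $\tau$,
\begin{align}
V^\pi_+(i)-m&=-mT_i/N+\psi_i\,m(2w-1),\label{eq:plus}\\
V^\pi_-(i)-m&=-mT_i/N-\psi_i\,(m+w\ell H_p).\label{eq:minus}
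\end{align}
Walking straight left, and walking straight right and then using offset $1$, show respectively that
\begin{equation}\label{eq:bench}
V_\In(i)-m\ge-mi/N,\qquad V_\Mild(i)-m\ge m(i/N-\alpha)\ \text{ in }\mathcal M_+ .
\end{equation}

\emph{Step 2: the oracle guarantee forces a quick exit.}
At state $N$, the oracle guarantee gives $w\ge\lambda$. At a general state, \eqref{eq:plus}, \eqref{eq:bench} and $\psi_i\le\phi_i$ give
\begin{equation}\label{eq:star}
T_i/N\le\phi_i-i/N+\alpha+2(1-\lambda)\le4 .
\end{equation}
Let $P^\circ$ be the transition matrix of $\pi$ restricted to interior states, so that $T=(I-\gamma P^\circ)^{-1}\mathbf 1$. The vector $t_n=\sum_{l<n}(P^\circ)^l\mathbf 1$ satisfies
\[
t_n\le\mathbf 1+P^\circ t_n\le\gamma P^\circ t_n+\big(1+(1-\gamma)\|t_n\|_\infty\big)\mathbf 1 .
\]
Hence $\|t_n\|_\infty\le4N(1+(1-\gamma)\|t_n\|_\infty)\le4N+\|t_n\|_\infty/2$. Letting $n\to\infty$ gives $\E_i\tau\le8N$ for all $i$.

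\emph{Step 3: locating the threshold.}
Exiting on the left from $i$ takes at least $i$ steps, so $T_i\ge(1-\phi_i)\,i\,(1-\alpha)\ge i-N\phi_i-N\alpha$. Inserting this in \eqref{eq:star},
\[
\phi_i\ge i/N-(1-\lambda)-\alpha .
\]
Let $i_0$ be the last index with $\phi_{i_0}<1/N$, and let $j$ be the first with $\phi_j>1-1/N$. Then $i_0/N\le1-\lambda+\alpha+1/N$. Lemma~\ref{lem:walk} with $\bar T=8N$ and $\kappa=1/N$ gives $j\le i_0+2+8\sqrt{N\ln N}$. Therefore
\begin{equation}\label{eq:j}
1-j/N\ge\lambda-\alpha-3/N-8\sqrt{(\ln N)/N}.
\end{equation}

\emph{Step 4: the loss beyond the threshold.}
Put $b=1/N+4\alpha<1$. Exiting on the right from $j$ takes at least $N-j$ steps, so
\[
T_j/N\ge\phi_j(1-j/N)(1-\alpha)\ge1-j/N-b .
\]
Also $\psi_j\ge\phi_j-\E_j[1-\gamma^\tau]=\phi_j-(1-\gamma)T_j\ge1-b$. By \eqref{eq:minus}, \eqref{eq:bench} and $w\ge\lambda$,
\begin{align*}
\rho\ge V_\In(j)-V^\pi_-(j)&\ge-mj/N+m(1-j/N-b)+(1-b)(m+\lambda\ell H_p)\\
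&\ge\delta H_p(1-j/N)+\lambda\ell H_p-b(\delta+\ell)H_p\\
&\ge(\delta+\ell)H_p\big(\lambda-5\alpha-4/N-8\sqrt{(\ln N)/N}\,\big).
\end{align*}
The last line uses \eqref{eq:j}. Since $4/N\le\sqrt{(\ln N)/N}$ for $N\ge8$, the claim follows.
\end{proof}

The same proof covers a randomized learner whose guarantees hold at all states with probability above $1/2$ on each instance. Its output has the same law in $\mathcal M_+$ and $\mathcal M_-$, so some stationary policy meets both guarantees.

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}[Lower bound]
Fix $x\in[0,\delta]$ and put $v=xH_p$. The states are $s$ and $s_\pm$, and the initial state is $s$. The first cluster at $s$ is a probe. The second earns $\zeta r$ and leads to $s_\pm$ with probabilities $(1\pm\zeta)/2$. By \eqref{eq:range}, we can choose $\zeta\in[0,1]$ so that its value $\zeta(r+\gamma\Vmax/2)$ equals $v$. Then $V_\In(s)=v$.

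By \eqref{eq:probe}, $\B V_\In-V_\In$ equals $\theta u\ell-x$ at offset $u$ of the probe, and it is zero at all other pairs. Let $I_t$ indicate that the learner's policy uses the probe at time $t$, and let $u_t$ be its offset. Put
\[
A=\E\sum_t\gamma^tI_t,\qquad U=\E\sum_t\gamma^tI_tu_t\le A .
\]
The probability of staying at $s$ does not depend on the slope. So the history up to leaving $s$ has the same law in $\mathcal M_+$ and $\mathcal M_-$, and $A$ and $U$ are the same in both. Lemma~\ref{lem:pd} gives
\[
V^\pi_+(s)-v=\delta U-xA\le(\delta-x)U,\qquad \rho\ge v-V^\pi_-(s)=\ell U+xA\ge(\ell+x)U .
\]
In $\mathcal M_+$, always using offset $1$ of the probe shows that $V_\Mild(s)-v\ge(\delta-x)H_p$. Hence
\[
\eta\ge(\delta-x)(H_p-U)\ge(\delta-x)\Big(H_p-\frac\rho{\ell+x}\Big).
\]
Maximize over $x$. The argument also covers randomized learners with guarantees in expectation, since their randomness can be made part of the policy.
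\end{proof}

\begin{proof}[Upper bound]
Run MDMG with $\lambda=1$ for $k$ iterations, and write $\pi=\pi_k$. From initial state $s$, follow $\pi$ forever with probability $q(s)$, and otherwise follow $\pi^*_\In$ forever. The learner can compute $V_\In$ and $\pi^*_\In$ from in-sample quantities.

Put $g=V_k(s)-V_\In(s)$, which is at most $\delta H$ by \eqref{eq:over}. Set $z=(\delta+\ell)H-g>0$ and $q=\min\{1,\rho/z\}$. Lemma~\ref{lem:cert} and \eqref{eq:cap} give $V^\pi(s)\ge V_\In(s)-z$ for every critic. So the loss is at most $qz\le\rho$.

For an oracle critic, the proof of Theorem~\ref{thm:main}(b) gives $V^\pi\ge V_k\ge V_\Mild-\gamma^k\Vmax$. The regret is thus at most $(1-q)g+\gamma^k\Vmax$. If $g\le0$ or $q=1$, the first term is nonpositive. Otherwise $g=(\delta-x)H$ for some $x\in[0,\delta]$. Then $z=(\ell+x)H$ and
\[
(1-q)g=(\delta-x)\Big(H-\frac\rho{\ell+x}\Big)\le F_H(\rho).
\]
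Letting $k$ grow shows that $\eta^*(\rho)\le F_H(\rho)$.
\end{proof}

\begin{proof}[Exactness]
Now $\delta=\ell$. Put $\Gamma=2\ell H_p$. For $\Gamma/4\le\rho\le\Gamma$, the lower bound is $(\sqrt\Gamma-\sqrt\rho)^2$. We keep the deterministic policy $\pi$ above and choose the coin more carefully.

Let $\bar a$ be the anchor of $\pi(s)$. Let $\mathcal U(s)$ consist of the pairs $(R',P')\in[0,\Rmax]\times\Delta(\mathcal S)$ with $|R'-R(s,\bar a)|\le r$ and $\TV(P',P(\cdot|s,\bar a))\le p$. The learner knows this compact set. Let $W\in[0,\Vmax]^{\mathcal S}$ be the fixed point of the $\gamma$-contraction
\[
W(s)=\min_{(R',P')\in\mathcal U(s)}\big[R'+\gamma\,\E_{P'}W\big].
\]
The true reward and transition of $(s,\pi(s))$ belong to $\mathcal U(s)$. So $W\le\B_\pi W$, and Lemma~\ref{lem:pd} gives $W\le V^\pi$.

Let $\omega=\max_s(V^\pi-W)(s)\in[0,\Vmax]$. The minimizing $R'$ is within $2r$ of the true reward. The minimizing $P'$ is at total variation distance $t\le2p$ from the true transition, so the two distributions share mass $1-t$. Consequently,
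\[
V^\pi(s)-W(s)\le2r+\gamma\big((1-t)\omega+t\Vmax\big)\le2r+\gamma\big((1-2p)\omega+2p\Vmax\big)=2\ell+\gamma'\omega .
\]
Taking the maximum over $s$ gives $\omega\le\Gamma$.

Set $z=V_\In(s)-W(s)$. Take $q=1$ if $z\le\rho$, and $q=\rho/z$ otherwise. Since $V^\pi\ge W$, the loss is at most $\rho$ for every critic. For an oracle critic, the regret is at most $\gamma^k\Vmax+(1-q)(V^\pi(s)-V_\In(s))$. The second term vanishes if $q=1$. Otherwise it is at most
\[
\Big(1-\frac\rho z\Big)(\Gamma-z)=\Gamma+\rho-z-\frac{\Gamma\rho}z\le\big(\sqrt\Gamma-\sqrt\rho\,\big)^2 .
\]
Letting $k$ grow matches the lower bound.
\end{proof}

\end{document}
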